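# The Number and Typical Structure of Marginal Independence Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that there are $2^{N+(2+o(1))N/n}$ marginal independence models on $n$ random variables, where $N=\binom{n}{\lfloor n/2\rfloor}$. This gives an asymptotic answer to a counting problem of Ponce-Carrión and Sullivant [15]. The same formula counts union-closed families and closure operators on $n$ points, so it determines the second term of Alekseev's estimate [1]. For even $n$ we deduce the structure of almost all models.

## 1. Introduction

Marginal independence models have been described by bidirected graphs [8], by simplicial complexes [6], and, in full generality, by split closed order ideals of partial set partitions [15]. Ponce-Carrión and Sullivant compared the sizes of these three classes for $n\le4$ by exhaustive search, and left open how to count the general class. Put $N=\binom n{\lfloor n/2\rfloor}$. There are $2^{\binom n2}$ graphical models, and Korshunov's solution of Dedekind's problem [11] gives $2^{N+o(N/n)}$ simplicial ones. We determine how much larger the general class is.

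In Section 2 we reduce the problem to counting union-closed families, using Matúš's description of independence by connected sets [12]. Our main result is the following.

**Theorem.** *The number $M_n$ of marginal independence models on $n$ random variables satisfies*
$$\log_2M_n=\Big(1+\frac{2+o(1)}n\Big)N.$$
*The same holds for the number of union-closed families on $[n]$, and for the number of closure operators on $[n]$.*

For closure operators, Burosch, Demetrovics, Katona, Kleitman and Sapozhenko [7] placed the logarithm between $N$ and $(2\sqrt2+o(1))N$, and Alekseev [1] showed that it is $(1+o(1))N$. That estimate also follows from work of Pippenger [14] and of Balogh and Wagner [3]. It does not distinguish general models from simplicial ones.

The corresponding extremal problem is solved. Rodaro [17], combining his upper bound with a recent lower bound, shows that a largest family in which no member is a union of others has $N+(2+o(1))N/n$ members. The lower bound in our theorem follows from this, and we include a construction only to be self-contained. The new part is the upper bound.

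In Section 3 we prove some inequalities for a single union-closed family. In Section 4 we bound the entropy of a random family up to an error $O(N/n)$. This uses Shearer's inequality in the spirit of Kahn [9], and the Kleitman–Winston algorithm [10] as applied to Johnson graphs by Bansal, Pendavingh and van der Pol [4]. The bound forces the middle levels to have small total correlation. In Section 5 we exploit this, through the pinning idea of Montanari [13] and Raghavendra and Tan [16], to obtain the exact constant.

Finally, in Section 6 we study the case of equality and compare the three classes of models. A set $A$ is *connected* if the model does not split $X_A$ into independent parts, and a *facet* of $A$ is a subset with one element fewer.

**Theorem.** *Let $n$ be even. In almost every marginal independence model, with $o(N)$ exceptions, the sets of size below $n/2$ are disconnected and those of size above $n/2$ are connected. The sets of size $n/2$ fall into four classes of size $(\frac14+o(1))N$, according to whether they are connected and whether they have zero or one connected facets.*

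## 2. Marginal independence and union-closed families

We recall the setting of [15]. The poset $P\Pi_{n,2}$ consists of the partitions $\pi$, with at least two blocks, of subsets $\bigcup\pi\subseteq[n]$. One moves down in it by deleting elements and merging blocks. An order ideal $\mathcal C$ is *split closed* if it is closed under replacing a block $\tau_1\cup\tau_2$ by the two blocks $\tau_1,\tau_2$ whenever $\tau_1|\tau_2\in\mathcal C$. By [15], marginal independence models are in bijection with split closed order ideals.

**Definition 2.1.** A nonempty set is *connected* for $\mathcal C$ if it is not $\bigcup\pi$ for any $\pi\in\mathcal C$. Let $\mathrm{Con}(\mathcal C)$ be the family of connected sets. A *connectivity system* is a family of nonempty sets that contains all singletons and contains the union of any two intersecting members.

**Proposition 2.2** (cf. [12]). *The map $\mathrm{Con}$ is a bijection from split closed order ideals to connectivity systems.*

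*Proof.* For a connectivity system $\mathcal K$, let $\mathcal C(\mathcal K)$ consist of those $\pi$ for which every member of $\mathcal K$ inside $\bigcup\pi$ lies in one block. This is a split closed order ideal, and members of $\mathcal K$ are connected for it. If $A\notin\mathcal K$ is nonempty, the maximal members of $\mathcal K$ inside $A$ form a partition in $\mathcal C(\mathcal K)$. Hence $\mathrm{Con}(\mathcal C(\mathcal K))=\mathcal K$.

Conversely, let $\mathcal K=\mathrm{Con}(\mathcal C)$. If $\pi\in\mathcal C$ and $A\subseteq\bigcup\pi$ meets two blocks, then restricting $\pi$ shows that $A$ is disconnected. So connected subsets of $\bigcup\pi$ lie in single blocks. It follows that $\mathcal K$ is a connectivity system and that $\mathcal C\subseteq\mathcal C(\mathcal K)$. If $\pi\in\mathcal C(\mathcal K)$, then $\bigcup\pi$ is disconnected. Choose a partition $\tau\in\mathcal C$ of this set with as many blocks as possible. Its blocks are connected, by split closure, so $\tau$ refines $\pi$ and $\pi\in\mathcal C$. ∎

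Union-closed families will always contain $\emptyset$. Let $M'_n$ be their number. By complementation, this is also the number of closure operators. Logarithms are to base 2.

**Proposition 2.3.** $\log M_n=\log M_n'+O(1.9^n)$.

*Proof.* Deleting $\emptyset$ and adding the singletons turns a union-closed family into a connectivity system, and this map is at most $2^n$-to-one. For a connectivity system $\mathcal K$, the family
$$F(\mathcal K)=\{\emptyset\}\cup\{A\in\mathcal K:|A|>n/3\}\cup\{A:|A|>2n/3\}$$
is union-closed. It determines $\mathcal K$ except on the $O(1.89^n)$ sets of size at most $n/3$ or greater than $2n/3$. ∎

From now on $m=\lceil n/2\rceil$ and $\theta=n+1-2m\in\{0,1\}$. The next construction arranges the tribes of Ben-Or and Linial [5] in a list, with increasing sizes.

**Proposition 2.4.** $\log M_n'\ge N+(2-o(1))N/n$.

*Proof.* Fix a partition of a set $[q]$ into blocks $D_1,D_2,\dots$ of sizes $d_1,d_2,\dots$, independent of $n$. The *leading block* of $A\subseteq[n]$ is the first $D_i$ with $|A\cap D_i|\le1$, if there is one. Call $A$ *null* if it has a leading block and is disjoint from it. Let $\mathcal G$ consist of the null $(m-1)$-sets and the non-null $m$-sets.

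If $A$ is not null and $A-x$ is null, then $x$ is the unique element of $A$ in its leading block. So each member of $\mathcal G$ contains at most one other member. Distinct subfamilies of $\mathcal G$ therefore generate distinct union-closed families, and $\log M_n'\ge|\mathcal G|$. Now
$$|\mathcal G|-N=\sum_{R\subseteq[q]\text{ null}}\left[\binom{n-q}{m-1-|R|}-\binom{n-q}{m-|R|}\right]=(\kappa+o(1))\frac{2N}n,$$
where $\kappa=\mathbb E\big[\mathbf 1_{R\text{ null}}\,(q-2|R|-\theta)\big]$ for a uniformly random $R\subseteq[q]$.

Put $u_i=(d_i+1)2^{-d_i}$, and let $w_i$ be the probability that $D_i$ is the leading block of $R$. Given this event, $R$ is null with probability $1/(d_i+1)$. If it is null, the conditional mean of $d_l-2|R\cap D_l|$ is $d_i$ for $l=i$, zero for $l>i$, and at least $-d_lu_l/(1-u_l)$ for $l<i$. Hence
$$\kappa\ge\sum_i\frac{w_i}{d_i+1}\Big(d_i-1-\sum_{l<i}\frac{d_lu_l}{1-u_l}\Big).$$

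Given $0<\varepsilon<1/10$, use $\lceil\varepsilon^{-2}\rceil$ consecutive groups of blocks. The size is constant within each group and doubles from one group to the next. Start with $d_1\ge1/\varepsilon$ so large that $u_1\le\varepsilon$, and choose the number of blocks in each group so that their $u_i$ sum to a value in $[\varepsilon,2\varepsilon]$. The inner sum is then at most $8\varepsilon d_i$, and $\sum w_i\ge1-e^{-1/\varepsilon}\ge1-\varepsilon$. Thus $\kappa\ge(1-\varepsilon)(1-10\varepsilon)$. ∎

**Theorem 2.5.** *Both $\log M_n$ and $\log M_n'$ equal $N+(2+o(1))N/n$.*

It remains to bound $M_n'$ from above. We complete the proof in Section 5.

## 3. Forced and free sets

Let $n$ be large and let $N_k=\binom nk$. The levels $k\notin[n/3,2n/3]$ contribute $O(1.9^n)$ to every sum over $k$ below, and we discard them without comment. On the other levels, $k$ and $n-k$ are $\Theta(n)$ and $N_{k+1}=\Theta(N_k)$. We write $\partial A$ for the set of facets of $A$, and call $A$ a *cover* of each of them. Fix a union-closed family $F$, and let $F_k$ be its set of members of size $k$.

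**Definition 3.1.** The *core* of a set $A$ is the union of the members of $F$ properly contained in $A$. The set $A$ is *forced* if it equals its core, and *free* otherwise. Let $r(B)$ and $s(B)$ be the numbers of forced and free covers of $B$. Call $B$ *high* if $r(B)>s(B)$, and *low* otherwise.

**Lemma 3.2.**

1. *Cores and forced sets lie in $F$, and $F_{<k}$ determines which $k$-sets are forced.*
2. *A free set has at most one facet in $F$, and such a facet is its core.*
3. *If $B\subsetneq B'$ are members of $F$, then $s(B')\le s(B)$.*

*Proof.* The first two statements are immediate. For the third, if $y\notin B'$ and $B+y$ is forced, then $B'+y=B'\cup(B+y)$ is forced. ∎

We use the following counts of $k$-sets.

| Symbol | Sets counted |
|---|---|
| $P_k$ | forced sets |
| $Q_k$ | sets that are high or belong to $F$ |
| $R_k$ | high free sets |
| $S_k$ | free sets with a facet in $F$ |
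| $W_k$ | forced sets if $k\le m$, free sets if $k>m$ |

With $B$ ranging over $k$-sets, put
$$U_k=\sum_{B\text{ free}}r(B),\qquad V_k=\sum_{B\text{ forced}}s(B),\qquad T_k=\sum_{B\text{ free}}\frac{r(B)s(B)}{n-k}.$$
Then $V_k\le\sum_{B\in F_k}s(B)=S_{k+1}\le N_{k+1}$, and
$$\sum_{B\text{ low, free}}r(B)+\sum_{B\text{ high, free}}s(B)\le2T_k.\tag{3.1}$$
Finally, let $c_k=|2k-n-1|\ge|k-m|$ and $\Lambda=\sum_k(c_kW_k+T_k)$.

**Lemma 3.3.** $\displaystyle\sum_{k=0}^{n-1}\frac{U_k-V_k}{n-k}\le N-\sum_{k=1}^n\frac{c_kW_k}{n-k+1}.$

*Proof.* Double counting gives
$$(k+1)P_{k+1}-(n-k)P_k=U_k-V_k.\tag{3.2}$$
So the left side of the lemma is $\sum_kN_k(P_{k+1}/N_{k+1}-P_k/N_k)$. Write $P_k/N_k=\mathbf 1_{k>m}+a_k$, where $a_k=W_k/N_k$ for $k\le m$ and $a_k=-W_k/N_k$ for $k>m$. Summation by parts gives
$$N+\sum_{k=1}^na_k(N_{k-1}-N_k)+a_n-a_0.$$
Now use $a_n\le0\le a_0$ and $N_{k-1}/N_k-1=(2k-n-1)/(n-k+1)$. ∎

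For $B\in F$, let $Y(B)$ be the set of $y\notin B$ such that $B+y$ is low and not in $F$. Note that $|Y(B)|\le s(B)$.

**Lemma 3.4.** *The family $F_k$ has $O(N_k/n)$ low members, and $Q_k=O(P_{k+1}+N_k/n)$. For $u\ge2$,*
$$\sum_{B\in F_k,\ |Y(B)|>u}|Y(B)|=O\Big(\frac{T_{k+1}+T_{k+2}+Q_{k+2}}u+\frac N{u^2}\Big).$$

*Proof.* A low member contributes at least $(n-k)/2$ to $S_{k+1}$, and a high set has more than $(n-k)/2$ forced covers. This proves the first sentence.

Call a pair $\{y,z\}\subseteq Y(B)$ *bad* if $B+y+z$ is high or in $F$. Let $\alpha(B)$ count the bad pairs, and let $\alpha'(B)$ count the triples in $Y(B)$ that contain no bad pair.

Let $A$ be the union of $B$ with one of these pairs or triples. Every set strictly between $B$ and $A$ is low and not in $F$, so it is free with core $B$. If $A$ is free, its core is also $B$, so $A$ determines $B$. If $A$ is forced, it covers a low free set with core $B$, and these two sets determine $(B,A)$. By (3.1),
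$$\sum_B\alpha(B)\le Q_{k+2}+2T_{k+1},\qquad\sum_B\alpha'(B)\le N+2T_{k+2}.$$
If $a=|Y(B)|>u$, then $a^3/27\le\binom a3\le a\,\alpha(B)+\alpha'(B)$. Divide by $a^2$ and sum. ∎

**Corollary 3.5.** *Let $\lambda_k=\log(|k-m|+2)$. For $J\ge4$,*
$$\sum_{|k-m|\ge J}\lambda_k(S_{k+1}+W_{k+1})=O\big(J^{-1/4}(\Lambda+N)\big)+o(N).$$

*Proof.* The terms $W_{k+1}$ satisfy the bound because $\lambda_k=O(J^{-1/4}c_{k+1})$. For $k>m$ we have $S_{k+1}\le W_{k+1}$. For $k=m-j$ we have $S_{k+1}\le Q_{k+1}+\sum_{B\in F_k}|Y(B)|$, and Lemma 3.4 with $u=2j^{2/3}$ gives
$$\lambda_kS_{k+1}=O\Big(j^{3/4}\big(W_{k+1}+W_{k+2}+W_{k+3}+N_k/n\big)+j^{-1/2}(T_{k+1}+T_{k+2})+j^{-5/4}N\Big).$$
Sum over $j\ge J$, using $c_{k+3}\ge j/4$ and $\sum_k|k-m|^{3/4}N_k/n=O(2^nn^{-5/8})=o(N)$. ∎

## 4. The entropy of a random family

Now let $F$ be a random union-closed family, with any distribution. We write $H$ for entropy and $h$ for the binary entropy function. Since entropy is at most cross-entropy,
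$$h(p)\le p\log(1/\eta)+2\eta\qquad(0<\eta\le1/2).\tag{4.1}$$
All random samples below are independent of $F$ and of each other.

We first take a *sketch* $\mathcal O$ of $F$. Select each subset of $[n]$ with probability $n^{-5/3}$, order the selected sets at random, and record which of them are forced. Define
$$H_k=H(F_k\mid F_{<k},\mathcal O),\qquad \mathrm{ex}_k=(n-k)H_k-\mathbb E(U_k-V_k).$$
On average the sketch records $2^nn^{-5/3}=o(N/n)$ bits about $F$. The chain rule and Lemma 3.3 therefore give
$$H(F)-N\le\sum_k\frac{\mathrm{ex}_k}{n-k}-\sum_k\frac{c_k\,\mathbb EW_k}{n-k+1}+o(N/n).\tag{4.2}$$

Fix $k$, and put $d=n-k$, $t=n^{-1/10}$ and $\eta_k=(|k-m|+2)^{-2}$. The letters $B$ and $A$ denote sets of sizes $k$ and $k+1$. We expose $F_k$ in three steps.

### 4.1. A sample

Let $X$ contain each $k$-set independently with probability $t$, and let $\mathcal D_1=(F_{<k},\mathcal O,X,F\cap X)$. Each $B$ has $d$ covers, so Shearer's inequality [2] bounds $d\,H(F\cap X\mid F_{<k},\mathcal O,X)$ by the sum over $A$ of the conditional entropies of $F\cap X\cap\partial A$.

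To describe $F\cap X\cap\partial A$, first say whether $A$ is forced. If it is, spend one bit on each free facet in $X$. If it is not, the family has at most one element, and we give probability $1-1/n$ to the empty family and $n^{-2}$ to each singleton. With $\Phi_k=\sum_AH(\mathbf 1_{A\text{ forced}}\mid\mathcal O)$, this gives
$$d\,H(F\cap X\mid F_{<k},\mathcal O,X)\le\Phi_k+t\,\mathbb EU_k+2t\log n\;\mathbb ES_{k+1}+2N_{k+1}/n.\tag{4.3}$$
By (4.1), $\Phi_k\le2\lambda_k\mathbb EW_{k+1}+2\eta_kN$.

Call $A$ *certified* if at least two of its facets are forced or lie in $F\cap X$. Certified sets are forced, and $\mathcal D_1$ determines them. Call $A$ *hidden* if it is forced but not certified, and let $Z_k$ be the number of hidden sets. Let $\Pi_k$ count the ordered pairs of distinct members of $F_k$ with a common uncertified cover. Such a cover is hidden. Let $\rho(B)$ and $\hat\rho(B)\le\rho(B)$ be the proportions of forced and of certified covers of $B$.

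Call $A$ *exceptional* if more than $k/2$ of its facets lie in $X$, or if it has more than $n^{1/9}$ facets in $F$ and at most one of these lies in $X$. Given $F$, this has probability at most $n^{-10}$. A hidden set that is not exceptional has at most $n^{1/9}$ facets in $F$, and at least $k/2\ge d/4$ free facets outside $X$. Thus
$$\begin{aligned}\mathbb E\Pi_k&\le n^{2/9}\,\mathbb EZ_k+O(n^{-8}N_k),\\ \mathbb E\sum_{B\text{ free},\,B\notin X}\big(\rho(B)-\hat\rho(B)\big)&\ge\tfrac14\mathbb EZ_k-O(n^{-8}N_k).\end{aligned}\tag{4.4}$$

### 4.2. A container

Form a graph on the free sets $B\notin X$ with $\hat\rho(B)\le1/2$, joining two of them if they have a common uncertified cover. This graph is determined by $\mathcal D_1$. By Cauchy–Schwarz, the degrees in the subgraph induced on a vertex set $C$ sum to
$$\sum_{A\text{ uncertified}}|C\cap\partial A|\,\big(|C\cap\partial A|-1\big)\ge\frac{(|C|d/2)^2}{N_{k+1}}-|C|d.$$
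So if $|C|\ge8N_{k+1}/d$, this subgraph has a vertex of degree at least $|C|d^2/(8N_{k+1})$.

Let $F'$ consist of the vertices in $F$ with more than $n^{1/4}$ neighbours in $F$. Then $|F'|\le n^{-1/4}\Pi_k$. Start with $C$ equal to the set of all vertices outside $F'$, and $F''=\emptyset$. While $|C|\ge8N_{k+1}/d$, take the first vertex $B$ of maximum degree in $C$, in a fixed order, and proceed as follows.

- If $B\notin F$, delete $B$ from $C$.
- If $B\in F$, add $B$ and its neighbours in $F\cap C$ to $F''$, and delete $B$ and all its neighbours from $C$.

The second case shrinks $C$ by a factor $1-\Omega(n^2/N_k)$, so it occurs $O(N_kn^{-2}\log n)$ times. Hence $|F''|=O(N_kn^{-7/4}\log n)$. Applying (4.1) with $\eta=n^{-2}$ to each indicator of $F'$ and $F''$, and using (4.4), we get
$$H(F',F''\mid\mathcal D_1)\le O(N_kn^{-5/3})+o(1)\,\mathbb EZ_k.\tag{4.5}$$

Let $\mathcal D_2=(\mathcal D_1,F',F'')$. A chosen vertex lies in $F$ exactly when it lies in the final $F''$, so the algorithm can be rerun from $\mathcal D_2$. In particular $\mathcal D_2$ determines the final set $C$, which has fewer than $8N_{k+1}/d$ elements. Call $B$ *open* if $B\in C$, or if $B$ is free, $B\notin X$ and $\hat\rho(B)>1/2$. For every other $k$-set, $\mathcal D_2$ determines whether it lies in $F$.

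### 4.3. The open sets

Let $\xi_B=\mathbf 1_{B\in F}$, and put
$$\Psi_k=\sum_BH(\xi_B\mid\mathcal D_2),\qquad\Delta_k=\Psi_k-H(F_k\mid\mathcal D_2)\ge0.$$
Thus $\Delta_k$ is the conditional total correlation of level $k$.

Write $p=\mathbb P(B\in F\mid\mathcal D_2)$ and $\hat\rho=\hat\rho(B)$. If $\hat\rho>1/2$, the cross-entropy with a coin that shows $0$ with probability $2^{-\hat\rho^2}$ gives
$$h(p)\le\hat\rho^2-p\log\big(2^{\hat\rho^2}-1\big)=\hat\rho^2+O\big(p(1-\hat\rho)\big).$$
If $B\in C$, then (4.1) gives $h(p)\le4\lambda_kp(1-\hat\rho)+2\eta_k$. The expectation of $d\sum_Bp(1-\hat\rho)$ is the expected number of pairs consisting of a member of $F_k$ and an uncertified cover. This is at most $\mathbb E(S_{k+1}+Z_k+\Pi_k)$. Finally,
$$\hat\rho^2\le\tfrac12(\rho^2+\hat\rho)=\rho-\tfrac12\rho(1-\rho)-\tfrac12(\rho-\hat\rho).$$
Summing over the free sets outside $X$ and using (4.4), we obtain
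$$\Psi_k\le\frac{1-t}d\,\mathbb E\Big(U_k-\frac{T_k}2\Big)-\frac{\mathbb EZ_k}9+O\Big(\frac{\lambda_k\mathbb ES_{k+1}+\eta_kN}n\Big).\tag{4.6}$$

**Proposition 4.1.** *We have*
$$\frac{\mathrm{ex}_k}{n-k}+\Delta_k+\frac{\mathbb EZ_k}{10}+\frac{\mathbb ET_k}{3n}\le O\Big(\frac{\lambda_k\mathbb E(S_{k+1}+W_{k+1})+\eta_kN}n+\frac{N_k}{n^{5/3}}\Big).$$

*Proof.* By the chain rule, $H_k$ is the sum of $\Psi_k-\Delta_k$ and the two entropies bounded in (4.3) and (4.5). Combine those bounds with (4.6) and $V_k\le S_{k+1}$. ∎

**Corollary 4.2.** *Suppose $H(F)\ge N$. Then $\mathbb E\Lambda=O(N)$ and $\Delta_k+\mathbb EZ_k=O(N/n)$. For fixed $J\ge4$ we have $|\mathrm{ex}_k|=O_J(N)$ when $|k-m|<J$, and*
$$\frac n2\big(H(F)-N\big)\le\sum_{|k-m|<J}\mathrm{ex}_k-\sum_{|k-m|\le J}c_k\,\mathbb EW_k+O(J^{-1/4}N)+o(N).\tag{4.7}$$

*Proof.* Insert Proposition 4.1 into (4.2). Use Corollary 3.5 when $|k-m|\ge J$, and $S_{k+1}+W_{k+1}\le2N$ otherwise. This gives
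$$\sum_k\Big(\Delta_k+\frac{\mathbb EZ_k}{10}\Big)+\frac{\mathbb E\Lambda}{3n}\le O\Big(J^{-1/4}\,\frac{\mathbb E\Lambda}n\Big)+O_J(N/n).$$
Taking $J$ to be a large absolute constant proves the first assertion.

For any $J$, the levels with $|k-m|\ge J$ now contribute at most $O(J^{-1/4}N/n)+o(N/n)$ to the first sum in (4.2). Each other level contributes at most $O_J(N/n)$. It also contributes at least $-O_J(N/n)$, because the left side is nonnegative. On these levels $n-k=n/2+O(J)$, and (4.7) follows. ∎

## 5. The middle levels

We continue to assume $H(F)\ge N$. A level $k$ is *central* if $|k-m|$ is bounded as $n\to\infty$. In statements about central levels, constants may depend on this bound. A random collection is *negligible* if its expected size is $o(N)$.

**Lemma 5.1.** *Let $k$ be central. From $\mathcal O$ one can guess which $k$-sets are forced, and which are high, with a negligible collection of errors. Moreover $\mathbb ER_k=\mathbb E(P_{k+1}-P_k)+o(N)$.*

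*Proof.* On a central level $l$, the sum $\sum_{|B|=l}r(B)s(B)\le n(T_l+V_l)$ has expectation $O(nN)$. Call two $k$-sets adjacent if they share a facet. For $l=k-1$ the sum counts the adjacent pairs with one set forced and one free.

Each $k$-set is adjacent to $\Theta(n^2)$ others, so with probability $1-o(1)$ one of them is in the sketch. The first of these is uniformly distributed among the adjacent sets. Copying its status gives $o(N)$ errors in expectation.

Guess that $B$ is high if most of its covers are guessed to be forced. An error requires that a quarter of the covers be misguessed, or that $\rho(B)\in[1/4,3/4]$. Both collections are negligible, the second by the bound with $l=k$.

Finally, $U_k/d=R_k+O(T_k/n)$ by (3.1). Divide (3.2) by $d$ and take expectations. ∎

In particular $\Phi_k=o(N)$, by concavity of $h$. We now reveal a second sample. Let $X'$ contain each $k$-set with probability $\tau$, and let $\mathcal D=(\mathcal D_2,X',F\cap X')$.

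**Lemma 5.2.** *For central $k$ there is $\tau\in[0,t]$ such that $\sum_{B\ne B'}I(\xi_B;\xi_{B'}\mid\mathcal D)=o(N)$.*

*Proof.* The function $g(\tau)=H(F\cap X'\mid\mathcal D_2,X')$ is a polynomial with $g(0)=0$, $g'(0)=\Psi_k$ and $g(1)=\Psi_k-\Delta_k$. Writing $X''=X'\setminus\{B,B'\}$ and differentiating twice,
$$-g''(\tau)=\sum_{B\ne B'}I(\xi_B;\xi_{B'}\mid\mathcal D_2,X'',F\cap X'')\ge0.$$
The sum in the lemma equals $-(1-\tau)^2g''(\tau)$. By Taylor's formula, $-\int_0^1(1-\tau)g''(\tau)\,d\tau=\Delta_k$. So some $\tau\le t$ has $-g''(\tau)\le2\Delta_k/t=o(N)$. ∎

Fix such a $\tau$, and let $p_B=\mathbb P(B\in F\mid\mathcal D)$. Put $\gamma(B)=1$ if $B$ is forced, and $\gamma(B)=h(p_B)$ otherwise. Let $b(A)$ be the first facet of $A$ that maximizes $p_B$. Define the *gain* and the *loss*
$$G_{k+1}=\sum_{A\text{ free}}\gamma(b(A)),\qquad L_k=\sum_{B\text{ free},\ B\notin X\cup X'}\big(1-h(p_B)\big)\,r(B).$$

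**Proposition 5.3.** *For central $k$ we have $\mathrm{ex}_k\le\mathbb E(G_{k+1}-L_k)+o(N)$.*

*Proof.* We first show that the facets other than $b(A)$ do not matter:
$$\mathbb E\sum_{A\text{ uncertified}}\ \sum_{B\in\partial A,\ B\ne b(A)}\big(\gamma(B)+p_B\big)=o(N).\tag{5.1}$$
Fix $0<\delta<1/2$. A term with $p_B\le\delta$ is at most $2h(\delta)$, and vanishes unless $B$ is open. By (3.1) there are at most $8N+2T_k+nZ_k$ pairs consisting of an open set and an uncertified cover. These terms therefore contribute $O(h(\delta)N)$.

For a term with $p_B>\delta$, let $z=\mathbb P(B,b(A)\in F\mid\mathcal D)$. Let $\iota$ be the mutual information of $\xi_B$ and $\xi_{b(A)}$ at the given value of $\mathcal D$. Pinsker's inequality gives $\delta^2<p_Bp_{b(A)}\le z+\sqrt\iota$, and hence $1\le2z/\delta^2+4\iota/\delta^4$. By Lemma 5.2, the expected number of these terms is at most $2\delta^{-2}\mathbb E\Pi_k+o(N)$. This is $o(N)$ by (4.4) and Corollary 4.2. Letting $\delta\to0$ proves (5.1).

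Next, (4.3), (4.5) and $g(\tau)\le\tau\Psi_k$ give
$$dH_k\le t\,\mathbb EU_k+d\tau\Psi_k+d\,\mathbb E\sum_Bh(p_B)+o(N).$$
By (4.6), the first two terms sum to at most $(t+\tau-t\tau)\mathbb EU_k+o(N)$. The main term here is the expected sum of $r(B)$ over the free sets in $X\cup X'$. Now $h(p_B)=0$ if $B$ is forced or sampled, and $d=r(B)+s(B)$. So
$$dH_k\le\mathbb E\Big(U_k-L_k+\sum_Bh(p_B)s(B)\Big)+o(N).$$
Finally, $V_k+\sum_Bh(p_B)s(B)=\sum_{A\text{ free}}\sum_{B\in\partial A}\gamma(B)$. Free sets are uncertified, so (5.1) completes the proof. ∎

Since $G_{k+1}\le N$ and $|\mathrm{ex}_k|=O(N)$, it follows that $\mathbb EL_k=O(N)$. Hence, for every fixed $\delta>0$,
$$\text{the high free $k$-sets with $|p_B-\tfrac12|>\delta$ are negligible.}\tag{5.2}$$
Replacing "high" by "guessed high", which is determined by $\mathcal D$, we also obtain
$$\mathbb E\,\#\{B\in F_k:B\text{ high and free}\}=\tfrac12\mathbb ER_k+o(N).\tag{5.3}$$

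The bound $G_m\le N$ accounts for the term $2N/n$ of the theorem. We must show that the gains on the other levels are cancelled.

Fix an integer $\sigma\ge256$, and call a member $B_0\in F$ a *base* if $s(B_0)\le\sigma$. Its *weight* $w(B_0)$ is $1$ if it is forced and $2$ if it is free. By Lemma 3.2(3), a member of $F$ on a central level that contains a base is high.

A free set $A$ is *shielded* if it contains a base $B_0$ with $|A\setminus B_0|\ge2$ such that all sets strictly between $B_0$ and $A$ are low. These intermediate sets are then not in $F$. So they and $A$ have core $B_0$, and $A\setminus B_0\subseteq Y(B_0)$.

**Lemma 5.4.** *Let $k$ be central.*

1. *The shielded sets contribute $o(N)$ to $\mathbb EG_{k+1}$.*
2. *The low sets contribute at most $\mathbb E\sum_{B\in F_k\text{ a base}}w(B)|Y(B)|+O(\sigma^{-1/5}N)+o(N)$.*

*Proof.* For $0<\delta<1/2$, the sets $A$ with $p_{b(A)}\le\delta$ contribute at most $h(\delta)N$.

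(1) It suffices to show, for each fixed $\delta$, that the shielded sets with $p_{b(A)}>\delta$ are negligible. Let $A$ be one of them, with base $B_0$, and put $B=b(A)$.

Suppose $B_0\not\subseteq B$. Then $A$ is uncertified and is the union of $b(A)$ with a member of $F_{<k}$. This property is determined by $\mathcal D$, and it implies $\mathbb P(A\text{ hidden}\mid\mathcal D)\ge p_B>\delta$. The expected number of such $A$ is at most $\mathbb EZ_k/\delta=o(N)$.

Suppose $B_0\subseteq B$. Then $B$ contains a base of size less than $k$. This property is determined by $F_{<k}$, and it implies $\mathbb P(B\text{ high}\mid\mathcal D)\ge p_B>\delta$. But $B$ is low. So either $B$ is misguessed, or its conditional probability of being misguessed exceeds $\delta$. Such sets $B$ are negligible by Lemma 5.1. Each arises from at most $\sigma$ sets $A$, because $B_0$ is the core of $B$ and $A\setminus B\subseteq Y(B_0)$.

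(2) Take $\delta=\sigma^{-1/4}$. Let $\mathcal A$ consist of the sets $A$ that are guessed low and have $p_{b(A)}>\delta$. It suffices to bound $\mathbb E|\mathcal A|$. As $\mathcal D$ determines $\mathcal A$,
$$\mathbb E|\mathcal A|=\mathbb E\sum_{A\in\mathcal A}\xi_{b(A)}/p_{b(A)}.$$
Each term is at most $1/\delta$, so we may discard the negligible collections of misguessed sets and of low members of $F_{k+1}$. This leaves
$$\mathbb E|\mathcal A|\le\mathbb E\sum_{B\in F_k,\ p_B>\delta}|Y(B)|/p_B+o(N).$$

At most $N/\sigma$ members of $F_k$ are not bases. By Lemma 3.4 with $u=\sqrt\sigma$, they contribute $O(N/(\delta\sqrt\sigma))$. A forced base has $p_B=1$. By (5.2), the free bases have $1/p_B\le2+8\delta$, apart from a negligible collection whose terms are at most $\sigma/\delta$. Since $\sum_B|Y(B)|\le N$, the total error is $O(h(\delta)N)+o(N)$, as required. ∎

Let $B$ be a base of size $m-j$, with $j\ge2$. A set $A$ with $B\subset A\subseteq B\cup Y(B)$ and $|B|+2\le|A|\le m$ *blocks* $B$ if all sets strictly between $B$ and $A$ are low, and $A$ is high or has size $m$. Let $\beta(B)$ be the number of such sets.

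**Lemma 5.5.** $w(B)|Y(B)|\le\beta(B)+(2w(B)-1)(j-1)$.

*Proof.* Every $j$-subset $E$ of $Y(B)$ contains $A\setminus B$ for some blocking set $A$. Indeed, take a minimal high set with $B\subsetneq A\subseteq B\cup E$, or take $A=B\cup E$ if there is none.

Choose a pair inside each $A\setminus B$. These pairs form a graph on $Y(B)$ with $e\le\beta(B)$ edges and independence number at most $j-1$. Deleting one end of each edge gives $j-1\ge|Y(B)|-e$. The Caro–Wei bound [2] gives
$$j-1\ge\sum_y\frac1{\deg y+1}\ge\sum_y\frac{4-\deg y}6=\frac{2|Y(B)|-e}3.$$
These are the cases $w(B)=1$ and $w(B)=2$. ∎

*Proof of Theorem 2.5.* Fix $J$ and $\sigma$. Let $B$ range over the bases with $m-J<|B|\le m-2$. Let $\Sigma$ count the shielded sets that have size $m$, or are high and have size in $[m-J+2,m-1]$. By Lemma 5.4, up to an error $O_J(\sigma^{-1/5}N)+o(N)$,
$$\sum_{|k-m|<J}\mathbb EG_{k+1}\le\mathbb E\Big[\sum_{l=m+1}^{m+J}W_l+(N-P_m)+\sum_{l=m-J+2}^{m-1}R_l-\Sigma+\sum_Bw(B)|Y(B)|\Big].$$
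By Lemma 5.1, the sum of the $\mathbb ER_l$ telescopes to at most $\mathbb EP_m+o(N)$. We bound the last sum by Lemma 5.5, treating its two terms in turn.

A free set blocking $B$ is counted by $\Sigma$, and it determines $B$ as its core. A forced set blocking $B$ has the form $B'+y$, where $B'$ is low and free with core $B$, and $y\in Y(B)$. Therefore
$$\sum_B\beta(B)\le\Sigma+\sum_{B'\text{ low, free},\ m-J<|B'|<m}\min(r(B'),\sigma).$$
A low free set outside the negligible collection $C\cup X\cup X'$ of its level is not open, so it contributes $r(B')$ to the loss. Hence
$$\mathbb E\sum_B\beta(B)\le\mathbb E\Sigma+\sum_{|k-m|<J}\mathbb EL_k+o(N).$$

By (5.3) and Lemma 5.1, the terms $(2w(B)-1)(j-1)$ on level $m-j$ have expected sum at most
$$(j-1)\,\mathbb E\big(P_{m-j}+\tfrac32R_{m-j}\big)+o(N)\le2(j-1)\,\mathbb EW_{m-j+1}+o(N).$$

Now $2(j-1)=c_{m-j+1}-\theta$. Also $c_l\ge\theta$ for $l\le m$, and $c_l\ge1$ for $l>m$. Substituting these bounds into Proposition 5.3 and (4.7) gives
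$$\frac n2\big(H(F)-N\big)\le N-\theta\sum_{l=m-J}^m\mathbb EW_l+O(J^{-1/4}N)+O_J(\sigma^{-1/5}N)+o(N).\tag{5.4}$$
Divide by $N$ and let $n\to\infty$, then $\sigma\to\infty$, then $J\to\infty$. We obtain $H(F)\le N+(2+o(1))N/n$. For uniformly random $F$ we have $H(F)=\log M_n'$, and Propositions 2.3 and 2.4 finish the proof. ∎

## 6. Typical, graphical and simplicial models

### 6.1. Typical models

**Theorem 6.1.** *For every $\varepsilon>0$ there is $c>0$ such that, for all large even $n$, all but a fraction $2^{-cN/n}$ of the marginal independence models have the following properties.*

1. *At most $\varepsilon N$ sets are connected of size less than $n/2$, or disconnected of size greater than $n/2$.*
2. *For each $i\in\{0,1\}$, the number of connected $n/2$-sets with exactly $i$ connected facets is within $\varepsilon N$ of $N/4$. The same holds for disconnected $n/2$-sets.*

*Proof.* Suppose not. Then, along a sequence of even $n$, a fraction $2^{-o(N/n)}$ of the models violate the same bound in the same direction. Choose $\mathcal C$ uniformly among these models, and let $F=F(\mathrm{Con}(\mathcal C))$ as in Proposition 2.3. Then $H(F)\ge N+(2-o(1))N/n$. We show that the count in (1) has expectation $o(N)$, and that each count in (2) has expectation $N/4+o(N)$. This is a contradiction.

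Since $\theta=1$, inequality (5.4) gives $\mathbb EW_l=o(N)$ for every central $l\le m$. So $\mathbb EQ_l=o(N)$ for central $l<m$, by Lemma 3.4. Apply Lemma 5.4(2) and let $\sigma\to\infty$. It follows that $\mathbb EG_l=o(N)$ for central $l<m$, and that the low sets contribute $o(N)$ to $\mathbb EG_m$. For $l>m$ we have $G_l\le c_lW_l$. Proposition 5.3 and (4.7), with $J\to\infty$, now give $\mathbb E(G_m-L_{m-2})\ge N-o(N)$. Hence
$$\mathbb EG_m=N-o(N),\qquad\mathbb ER_m=N-o(N),\qquad\mathbb EL_{m-2}=o(N).\tag{6.1}$$

By Lemma 5.1, $\mathbb EW_l=o(N)$ for central $l>m$ as well. Since $\sum_{|l-m|\ge J}W_l\le\Lambda/J$, we get $\sum_l\mathbb EW_l=o(N)$. Nonmembers above level $m$ are free. By Lemma 3.4, the members below level $m$ number $O(\sum_lW_l+2^n/n)$. This settles (1).

Next we show that $\mathbb EV_{m-1}=o(N)$. Let $A=B+y$ be a free $m$-set with a forced facet $B$, and let $v\in B$. Then $A-v$ is free, since otherwise $A=B\cup(A-v)$ would be forced. Thus $B'=B-v$ has the free cover $A-v$ and the forced cover $B$. In the notation of level $m-2$,
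$$1\le\gamma(B')+\mathbf 1_{B'\in X\cup X'}+\big(1-h(p_{B'})\big)\mathbf 1_{B'\text{ free},\ B'\notin X\cup X'}.$$
Sum over the $(m-1)V_{m-1}$ choices of $(A,v)$. Each pair $(B',A-v)$ and each pair $(B',B)$ arises at most $n$ times. Using (5.1),
$$(1-2t)(m-1)\,\mathbb EV_{m-1}\le n\,\mathbb E(G_{m-1}+L_{m-2})+o(nN)=o(nN).$$

So $b(A)$ is free for all $m$-sets $A$ outside a negligible collection. The first equation of (6.1) then gives $\mathbb E\sum_A|p_{b(A)}-\frac12|=o(N)$. Thus $b(A)\in F$ for $N/2+o(N)$ sets $A$ in expectation. The $m$-sets with any other facet in $F$ are negligible, by (5.1) and $\mathbb EP_m=o(N)$.

Finally, the number of facets of $A$ in $F$ is determined by $F_{<m}$. On level $m$, (5.2) and (6.1) give $\mathbb E\sum_A|p_A-\frac12|=o(N)$. So in each of the two classes $i=0,1$, the expected number of members of $F$ is $N/4+o(N)$, as is the expected number of nonmembers. ∎

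*Remark.* The parametrization in [15] shows that a binary model has dimension $|\mathrm{Con}(\mathcal C)|$. For even $n$, almost every binary model therefore has dimension $2^{n-1}+o(N)$.

For odd $n$, the construction of Proposition 2.4 works with either middle level as its top level, and gives the same second term. The count alone thus does not single out one structure, and we leave the typical structure open in that case.

### 6.2. Graphical and simplicial models

**Corollary 6.2.** *The proportion of marginal independence models on $n$ random variables that are graphical or simplicial is $2^{-(2+o(1))N/n}$.*

*Proof.* There are $2^{\binom n2}$ graphical models. The number of simplicial models lies between $2^N$ and the Dedekind number, which is $2^{N+o(N/n)}$ by [11]. Apply Theorem 2.5. ∎

Theorem 6.1 shows where the difference lies. In a simplicial model, every superset of a connected set of size at least two is connected. In a typical model with $n$ even, a quarter of the middle sets $A$ satisfy a statement $X_y\perp\!\!\!\perp X_{A-y}$ with $A-y$ connected.

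*Remark.* Proposition 2.2 also makes small cases easy to count. Sorting the connectivity systems on four points by the isomorphism type of their graph of connected pairs gives
$$M_4=21+114+51+108+36+8+48+3+24+6+1=420.$$
Table 1 of [15] reports $496$, but some ideals listed separately in its Table 2 have the same split closure. One such pair is generated by $\{1|2,\ 1|3,\ 123|4,\ 2|3\}$ and by $\{1|2,\ 1|3,\ 123|4,\ 2|3|4\}$.

## References

1. V. B. Alekseev, On the number of intersection semilattices, *Diskret. Mat.* 1 (1989), 129–136.
2. N. Alon and J. H. Spencer, *The Probabilistic Method*, Wiley.
3. J. Balogh and A. Z. Wagner, On the number of union-free families, arXiv:1601.03659.
4. N. Bansal, R. A. Pendavingh and J. G. van der Pol, On the number of matroids, arXiv:1206.6270.
5. M. Ben-Or and N. Linial, Collective coin flipping, robust voting schemes and minima of Banzhaf values, *Proc. FOCS*, 1985.
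6. T. Boege, S. Petrović and B. Sturmfels, Marginal independence models, arXiv:2112.10287.
7. G. Burosch, J. Demetrovics, G. O. H. Katona, D. J. Kleitman and A. A. Sapozhenko, On the number of databases and closure operations, *Theoret. Comput. Sci.* 78 (1991), 377–381.
8. M. Drton and T. S. Richardson, Binary models for marginal independence, arXiv:0707.3794.
9. J. Kahn, Entropy, independent sets and antichains: a new approach to Dedekind's problem, *Proc. Amer. Math. Soc.* 130 (2002).
10. D. J. Kleitman and K. J. Winston, On the number of graphs without 4-cycles, *Discrete Math.* 41 (1982).
11. A. D. Korshunov, The number of monotone Boolean functions, *Problemy Kibernet.* 38 (1981).
12. F. Matúš, Stochastic independence, algebraic independence and abstract connectedness, *Theoret. Comput. Sci.* 134 (1994).
13. A. Montanari, Estimating random variables from random sparse observations, *Eur. Trans. Telecommun.* 19 (2008).
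14. N. Pippenger, Entropy and enumeration of Boolean functions, *IEEE Trans. Inform. Theory* 45 (1999).
15. F. Ponce-Carrión and S. Sullivant, Marginal independence and partial set partitions, arXiv:2402.16292.
16. P. Raghavendra and N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, *Proc. SODA*, 2012.
17. E. Rodaro, Union-independent families and irreducible elements in finite lattices, arXiv:1208.5371.
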